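\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Much Can Tree Weights Improve a Random Forest?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random forest (RF) averages its trees with equal weights. Weighted RFs
learn nonnegative weights, and some are asymptotically as good as the
infeasible best such weights. We ask how good that benchmark is. We study
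regression forests that subsample features, choose split variables by the
CART criterion, use the same responses for splits and leaf values, and cut
cells at their midpoints. Predictors are uniform, errors are Gaussian, and the
regression function has slopes bounded away from zero in its relevant
variables. With $n$ observations and $M\ge n$ trees, the best nonnegative
weights improve on equal weights by at most a power of $\log M$, with or
without the bootstrap, even if they are chosen with knowledge of the
regression function. Without the bootstrap we determine their loss for every
such $M$, up to powers of $\log n$. A better convergence exponent requires
$\exp(n^{c})$ trees. The obstacle is the sign constraint. Least squares
weights that merely sum to one attain the minimax rate, up to logarithms, from
polynomially many trees of the same kind. For smooth sparse functions this
rate is $n^{-2/3}$, with an exponent free of the dimension.
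\end{abstract}

\section{Introduction}

The random forest (RF) of \citet{breiman2001} is a standard tool for
regression. It grows many randomized trees and reports their plain average.
Some trees are luckier than others in the features they are offered, so it is
natural to give them more weight. \citet{winham2013} use weights that decrease
with the out-of-bag error, \citet{pham2020} take Ces\`aro averages of ranked
trees, and \citet{masegosa2020} minimize a PAC-Bayesian bound. All these
weights are nonnegative, as \citet{breiman1996} recommended for stacking.

\citet{chen2024} gave the subject an optimality theory. They choose the
weights by Mallows-type criteria and show, under regularity conditions, that
the loss is asymptotically that of the best weights in the simplex. Such a
theorem compares a method with a benchmark. It does not say how far the
benchmark is ahead of the ordinary forest. \citet{beck2023} report that
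negative weights help further in experiments, but give no rates. Two questions
remain. How much can the best nonnegative weights gain over equal weights, and
how much is lost through the sign constraint? \citet{peng2022} study a
counterpart of the first question, comparing averaging with selection among
nested linear models.

The closest results on rates concern equal weights. For centered forests,
which halve a randomly chosen side of each cell, \citet{klusowski2021} found
the convergence exponent, improving on \citet{biau2012}. \citet{mei2026} study
midpoint forests whose split variables are chosen by the population CART
criterion. They describe the split counts as a controlled process and show
that CART balances them. \citet{lin2006} show that averaging
response-independent trees reduces their variance by at most logarithmic
factors. These arguments do not bound the loss of the best weights. Those
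weights see both the regression function and the realized errors, and might
use the bias of one tree to cancel the noise of another.

We answer both questions for midpoint forests with response-dependent splits.
First, we show that nonnegative weights allow no substantial cancellation of
this kind, and that choosing among $M$ trees controls only about
$\log_2\log M$ levels of a tree. This gives the rate of the best nonnegative
weights. For polynomially many trees it has the same exponent as the ordinary
forest, so none of the nonnegative weighting schemes above can improve that
exponent in this model. Second, we show that a Mallows-type criterion reaches
the minimax rate once the sign constraint is dropped. In one example with $n$
trees, the best nonnegative weights converge at about $n^{-0.345}$, while
feasible signed weights converge at $n^{-2/3}$.

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:rates} states
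the results, Section~\ref{sec:example} works out the example, and
Section~\ref{sec:conclusion} discusses what remains open. The appendices
contain the tree algorithm, the conditions and the proofs.

\section{Model and Problem Formulation}\label{sec:model}

We observe independent pairs $(y_i,\x_i)$, $i=1,\dots,n$, with
$\x_i\in[0,1)^p$ and
\[
y_i=\mu(\x_i)+e_i .
\]
The function $\mu$ depends on an unknown set $S$ of $s\ge1$ coordinates, and
$p$ and $\mu$ are fixed as $n\to\infty$. The predictors are uniform and the
errors are Gaussian, possibly heteroscedastic. In each coordinate of $S$ the
function $\mu$ is monotone, with slopes bounded away from zero and infinity.
Appendix B.1 states these conditions formally.

Each tree receives counts $h_1,\dots,h_n$ for the observations. In a
\emph{full-sample forest} all counts equal one. In a \emph{bootstrap forest}
they are the multiplicities in the tree's own bootstrap sample of size $n$. At
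every node, $q$ of the $p$ coordinates are drawn at random, where $1\le q<p$.
The cell is halved along the candidate that most reduces the residual sum of
squares. After $k$ levels the tree has $\ell=2^k$ leaves, and it predicts the
mean response in each leaf. Appendix A gives the details. For $q=1$ the
partitions are those of the centered forest. For $q\ge2$ they depend on the
responses, and we use no sample splitting.

Let $\hat f_1,\dots,\hat f_M$ be trees grown independently given the data,
where $M$ may depend on $n$. The weighted forest and its loss are
\[
\hat f_{\w}=\sum_{m=1}^M w_m\hat f_m,\qquad
L_n(\w)=\int\{\hat f_{\w}(\x)-\mu(\x)\}^2\,d\x .
\]
Thus $L_n$ is the excess squared error at a new observation. We compare the
equal weights $\w_0=(1/M,\dots,1/M)$ with the weight sets
\[
\cH=\Big\{\w\in[0,1]^M:\sum_m w_m=1\Big\},\qquad
\cH^{\pm}=\Big\{\w\in\mathbb R^M:\sum_m w_m=1\Big\}.
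\]
The quantity $\inf_{\w\in\cH}L_n(\w)$ is a lower bound for the loss of every
rule that selects weights from $\cH$, whatever information the rule uses.

\section{Convergence Rates of Weighted RFs}\label{sec:rates}

\subsection{Nonnegative Weights}

A candidate set meets $r$ given coordinates with probability
$\pi_r=1-\binom{p-r}{q}/\binom pq$. Define
\begin{equation}\label{eq:rho}
\rho_r=1-\pi_r(1-2^{-1/r}),\qquad
\rho=\max_{1\le r\le s}\rho_r,\qquad \beta=-2\log_2\rho .
\end{equation}
Here $\rho_r$ is the smallest expected factor by which one level can shrink
the geometric mean of $r$ given sides. We have $0<\beta\le2/s$, and
$\beta<2/s$ whenever $s\le p-q$.

Put $\lambda=\log n$ for a full-sample forest and $\lambda=\log M$ for a
bootstrap forest. We write $A\approx B$ if $\lambda^{-C}B\le A\le\lambda^CB$
for a constant $C$ that does not depend on $n$, $k$ or $M$.

\begin{theorem}[Rate of the Best Nonnegative Weights]\label{thm:convex}
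Assume Conditions~\ref{c:design} and~\ref{c:slope} in Appendix B.1, and let
$M\ge n$. There is a constant $C_0$ such that, with probability tending to
one, simultaneously for all depths with $2\le\ell\le n\lambda^{-C_0}$,
\begin{align}
L_n(\w_0)&\approx \ell^{-\beta}+\frac{\ell}{n},\label{eq:equal}\\
\inf_{\w\in\cH}L_n(\w)&\approx
(\log M)^{-(2/s-\beta)}\,\ell^{-\beta}+\ell^{-2/s}+\frac{\ell}{n}.
\label{eq:best}
\end{align}
\end{theorem}

Minimizing the right-hand sides over these depths gives the following.

\begin{corollary}[Rates at the Best Depth]\label{cor:depth}
In Theorem~\ref{thm:convex}, suppose that $\lambda=n^{o(1)}$, which always
holds for a full-sample forest. Let $\alpha=\beta/(1+\beta)$ and
$\gamma=(2/s-\beta)/(1+\beta)$. With probability tending to one,
\[
\min_k L_n(\w_0)\approx n^{-\alpha},\qquad
\min_k\inf_{\w\in\cH}L_n(\w)\approx
n^{-\alpha}(\log M)^{-\gamma}+n^{-2/(s+2)} .
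\]
\end{corollary}

In both kinds of forest the gain over equal weights is at most a power of
$\log M$. For a bootstrap forest the symbol $\approx$ absorbs that power. For
a full-sample forest the theorem identifies it. If $\beta<2/s$, the rate
$n^{-2/(s+2)}$ is then reached only when $\log M$ is about $n^{s/(s+2)}$, and
no number of trees goes beyond it. The lower bound also covers $M<n$, with
$\log n$ in place of $\log M$, because adding trees can only decrease the
infimum. Large constant or logarithmic gains remain possible, so there is no
conflict with the improvements that \citet{chen2024} observe on real data.

The lower bound rests on two facts. First, the error $\hat f_m-\mu$ of every
tree has a positive component along one common function
(Lemma~\ref{lem:cancel}). That function combines the realized noise with a
multiscale sawtooth. The size of the component is governed by the noise level
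and the mean leaf diameter, and a convex combination cannot remove it. Second,
among $M$ trees one can find a prescribed outcome for only about $\log M$
independent candidate sets. This is the number of nodes in the top
$\log_2\log M$ levels. Below those levels, every tree in the forest has a
fixed proportion of typical subtrees (Lemma~\ref{lem:diam}).

\subsection{Weights of Either Sign}

The first-stage criterion of \citet{chen2024} adds to the residual sum of
squares a multiple of $\sum_mw_m\operatorname{trace}(\mathbf P_m)$, where
$\mathbf P_m$ is the hat matrix of tree $m$. When no leaf is empty, every
trace equals $\ell$, so the penalty is constant on $\cH^\pm$. Dropping the
sign constraint therefore leads to
\begin{equation}\label{eq:ls}
\hat\w\in\operatorname*{arg\,min}_{\w\in\cH^\pm}
\sum_{i=1}^n\{y_i-\hat f_{\w}(\x_i)\}^2 .
\end{equation}
This is a least squares forecast combination \citep{granger1984}, computed on
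the observations that grew the trees. Any minimizer may be used.

\begin{theorem}[Rate of Least Squares Signed Weights]\label{thm:signed}
Assume Conditions~\ref{c:design} and~\ref{c:slope} in Appendix B.1. For both
full-sample and bootstrap forests there is a constant $C$ such that the
following hold with probability tending to one.
\begin{enumerate}
\item[(i)] If $\ell\asymp n^{s/(s+2)}$ and $M\ge(2p/q)^k(\log n)^p$, then
\[
L_n(\hat\w)\le n^{-2/(s+2)}(\log n)^C .
\]
\item[(ii)] Assume also Condition~\ref{c:mixed} and $s\le p-q$, and put
$\pi_0=\binom{p-s}{q-1}/\binom pq$. If $\ell\asymp n^{1/3}(\log n)^{-2}$ and
$M\ge(2/\pi_0)^k(\log n)^p$, then
\[
L_n(\hat\w)\le n^{-2/3}(\log n)^C .
\]
\end{enumerate}
\end{theorem}

Since $k=O(\log n)$, both requirements on $M$ are polynomial in $n$. There is
no upper limit on $M$, and the depth in (ii) requires no knowledge of $S$ or
$s$. Both rates are minimax up to logarithms. Adding small Lipschitz bumps to
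a linear function preserves Condition~\ref{c:slope}, so the usual construction
\citep{stone1982} gives the lower bound $n^{-2/(s+2)}$. Bumps in a single
coordinate give $n^{-2/3}$ when the mixed derivatives are bounded.

A tree that is good at every node is exponentially unlikely in its
\emph{number of leaves}. We show that it nevertheless enters the affine hull
of the forest after a number of trees exponential only in its \emph{depth}.
The hull has dimension at most $\ell(k+1)^{p-1}$ however large $M$ is, which
limits overfitting. For (ii) we combine several such trees by the sparse-grid
formula of \citet{smolyak1963} and \citet{griebel1992}. The rate $n^{-2/3}$
under mixed smoothness is known for other estimators \citep{fang2021}, and
\citet{cattaneo2023} remove bias by signed combinations of Mondrian forests
with different lifetimes. Here the trees are identically distributed, and
(\ref{eq:ls}) finds a suitable combination by itself.

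\section{A Worked Example}\label{sec:example}

Take $p=6$, the customary $q=p/3=2$, and $\mu(\x)=x_1+x_2$. Then
$\rho_1=5/6$ exceeds $\rho_2=0.824$. To three decimals, $\beta=0.526$,
$\alpha=0.345$ and $\gamma=0.311$. Also $2/\pi_0=7.5$ and
$7.5^k\le n^{0.97}$ at the depth in Theorem~\ref{thm:signed}(ii), so $M=n$
trees suffice there. Table~\ref{tab:rates} lists the resulting exponents.

\begin{table}[h]
\centering
\begin{tabular}{lllc}
\hline
Weights & Number of trees & Forest & Exponent\\
\hline
Equal & $n$ & either & $0.345$\\
Best in $\cH$ (infeasible) & $n^{A}$, any fixed $A\ge1$ & either & $0.345$\\
Best in $\cH$ (infeasible) & $\exp(n^{1/4})$ & full-sample & $0.422$\\
Best in $\cH$ (infeasible) & $\exp(n^{1/2})$ or more & full-sample & $0.500$\\
Least squares in $\cH^\pm$ & $n$ & either & $0.667$\\
\hline
\end{tabular}
\caption{Exponent $\theta$ in the loss $n^{-\theta+o(1)}$. The first four rows
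use the best depth. The last row is the upper bound of
Theorem~\ref{thm:signed}(ii).}\label{tab:rates}
\end{table}

\section{Conclusion}\label{sec:conclusion}

For the forests studied here, optimal nonnegative weights on polynomially many
trees have the same convergence exponent as equal weights. Signed weights
reach the minimax exponent. The choice of weight set therefore matters more
for the rate than the choice of criterion within the simplex.

The results are asymptotic, and the hidden logarithmic powers depend on $p$.
Our proofs use midpoint cuts and do not cover optimized cut points. They also
exclude pure interactions, where a few lucky splits near the root may be worth
much more. It would be useful to know the smallest $M$ and the smallest
$\sum_m|w_m|$ for which the rates of Theorem~\ref{thm:signed} can be reached.
The latter is the quantity that \citet{beck2023} constrain.

\appendix
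\section*{Appendix A. Tree-Building Algorithm}

For a cell $B$, let $n_B=\sum_{\x_i\in B}h_i$ and
$\bar y_B=n_B^{-1}\sum_{\x_i\in B}h_iy_i$, with $0/0=0$.
\begin{enumerate}
\item Set $h_i=1$ for all $i$, or draw $(h_1,\dots,h_n)$ from the multinomial
distribution with $n$ trials and equal probabilities. Start from the cell
$[0,1)^p$.
\item At each node of depth less than $k$, draw a candidate set $Q$ uniformly
from the $q$-subsets of $\{1,\dots,p\}$, independently of everything else.
\item For $j\in Q$, cut the node's cell $B$ at the midpoint of side $j$ into
$B'$ and $B''$, and compute the CART gain
$n_{B'}n_{B''}n_B^{-1}(\bar y_{B'}-\bar y_{B''})^2$. Split along the candidate
with the largest gain, breaking ties by the smallest index.
\item With $T$ the set of leaves, return
$\hat f_T=\sum_{B\in T}\bar y_B\one_B$.
\end{enumerate}

\section*{Appendix B. Proofs of Theorems 1 and 2}

\subsection*{B.1 Regularity Conditions}

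\begin{condition}\label{c:design}
The $\x_i$ are independent and uniform on $[0,1)^p$, and
$e_i=\sigma(\x_i)z_i$. The $z_i$ are independent standard normal variables,
independent of the predictors, and $0<\inf\sigma\le\sup\sigma<\infty$.
\end{condition}

\begin{condition}\label{c:slope}
The function $\mu$ depends only on the coordinates in $S$. There are constants
$0<a<b$ such that, for each $j\in S$, the difference quotients of $\mu$ in
coordinate $j$ either all lie in $[a,b]$ or all lie in $[-b,-a]$.
\end{condition}

\begin{condition}\label{c:mixed}
For every $J\subseteq S$, the mixed derivative
$(\prod_{j\in J}\partial/\partial x_j)\mu$ exists and is continuous on
$[0,1]^p$.
\end{condition}

Every nonconstant linear function satisfies Conditions~\ref{c:slope}
and~\ref{c:mixed}, but neither condition requires additivity.
Condition~\ref{c:slope} lets the CART criterion detect a relevant variable in
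every cell that is wide enough. By reflecting coordinates, we assume from now
on that all slopes are positive.

\subsection*{B.2 Preliminary Results}

Throughout, $n$ is large and $c,C$ are positive constants that depend only on
$p,q,\mu,\sigma,a,b$. We fix a depth with $2\le\ell\le n\lambda^{-C_0}$, where
$C_0$ is sufficiently large. The constants in the lemmas do not depend on
$C_0$. This subsection uses only $\lambda\ge\log n$. Put
\[
\eta=(\ell/n)^{1/2}\le\lambda^{-C_0/2},\qquad
\tau=2^{-k_0}\in[\lambda^2\eta,\,2\lambda^2\eta),
\]
which defines an integer $k_0$ with $1\le k_0\le\lambda$.

A \emph{box} $B$ is a product of dyadic intervals of lengths $2^{-K_j(B)}$.
Its depth is $\sum_jK_j(B)$ and its volume is $|B|$. Let
$\delta(B)=\max_{j\in S}2^{-K_j(B)}$, so that $\mu$ oscillates by at most
$sb\,\delta(B)$ on $B$. We write $f_B$ for the Lebesgue mean of $f$ over $B$
and $\bar f_B$ for its sample mean with counts $h_i$.

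A \emph{dyadic tree} $T$ is any partition made by $k$ levels of halving. There
are at most $p^\ell$ of them. Let $\delta_T(\x)$ be the value of $\delta$ on
the leaf containing $\x$, and let $\Delta(T)=\int\delta_T$. Always
$2^{-k/s}\le\delta_T\le1$. Every $\hat f_T$ belongs to the span $\cV$ of the
indicators of boxes of depth $k$, and
\[
N=\dim\cV\le\ell(k+1)^{p-1}.
\]
We use $\ip\cdot\cdot$ and $\|\cdot\|$ for $L^2([0,1)^p)$, and
$\ip fg_h=n^{-1}\sum_ih_if(\x_i)g(\x_i)$. The error vector $e$ may replace a
function in this sum. The subscript $n$ means that all $h_i=1$.

We now define the sawtooth. Let $\omega_{j,d}(\x)$ be $1$ or $-1$ according as
the $d$th binary digit of $x_j$ is $1$ or $0$. Let $\mu^\tau$ be the average
of $\mu$ over the grid with side $\tau$ in the coordinates of $S$. Put
\[
\phi=\mu-\mu^\tau+\kappa\tau\sum_{j\in S}\sum_{d=1}^{k_0}\omega_{j,d},
\qquad \kappa=4(s^2b^2+1)/a .
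\]

\begin{lemma}\label{lem:phi}
We have $\|\phi\|_\infty\le C\lambda\tau$. If $\delta(B)\le\tau$, then
$\mu-\phi$ is constant on $B$. If $\delta(B)>\tau$, then $\mu-\phi$ oscillates
by at most $C\delta(B)$ on $B$, and
$\int_B\phi(\mu-\mu_B)\ge\tau\delta(B)|B|$.
\end{lemma}

\begin{proof}
We have $\|\mu-\mu^\tau\|_\infty\le sb\tau$, and $\omega_{j,d}$ is constant on
$B$ when $d\le K_j(B)$. For each $j\in S$, the number of nonconstant terms is
$(k_0-K_j)_+\le2^{k_0-K_j}\le\delta(B)/\tau$. This proves every claim but the
last.

The integral $\int_B\omega_{j,d}(\mu-\mu_B)$ vanishes for $d\le K_j$. For
$d>K_j$ it is at least $a2^{-d-1}|B|$, as we see by pairing points that differ
only in that digit. Keep only the term with $2^{-K_j}=\delta(B)$ and
$d=K_j+1\le k_0$. Then
\[
\int_B\phi(\mu-\mu_B)\ge(\kappa a/4-s^2b^2)\tau\delta(B)|B|
=\tau\delta(B)|B|.\qedhere
\]
\end{proof}

Let $\nu=1$ for unit counts and $\nu=2$ for bootstrap counts. We call a
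sample, meaning the data together with one count vector, \emph{regular} if the
following hold.
\begin{enumerate}
\item[(R1)] $\max_ih_i\le\lambda$ and
$|n^{-1}\sum_ih_i^2-\nu|\le2\lambda^3n^{-1/2}$.
\item[(R2)] Let $B$ have depth at most $k$, and let $F$ be $\one_B$ times one
of $1$, $\mu-\mu_B$, $\phi$, $\phi(\mu-\mu_B)$ and $\mu-\phi-(\mu-\phi)_B$.
Then
\[
\Big|\ip F1_h-\int F\Big|+|\ip Fe_h|
\le C\lambda\|F\|_\infty(|B|/n)^{1/2}\le C\lambda\eta|B|\,\|F\|_\infty .
\]
\item[(R3)] For all $u,v\in\cV$,
\[
|\ip uv_h-\ip uv|
+\Big|\frac1n\sum_i(\nu-h_i)h_i\sigma^2(\x_i)u(\x_i)v(\x_i)\Big|
\le\lambda^{p+3}\eta\,\|u\|\,\|v\| .
\]
\item[(R4)] If $\ell\ge\lambda^2$, every dyadic tree satisfies
$n^{-1}\sum_{B\in T}n_B\bar e_B^2\ge c\eta^2$.
\end{enumerate}

\begin{lemma}\label{lem:regular}
For suitable $c$ and $C$, a sample with either kind of counts is regular with
probability at least $1-e^{-3\lambda}$.
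\end{lemma}

\begin{proof}
We show that each property fails with probability $O(e^{-4\lambda})$.

(R1) is trivial for unit counts. Bootstrap counts are independent Poisson(1)
variables conditioned on having sum $n$, an event of probability at least
$1/(3\sqrt n)$. A Poisson(1) variable exceeds $\lambda$ with probability at
most $1/\lfloor\lambda\rfloor!$. Its square, truncated at $\lambda^2$, has
mean $2-O(1/n)$. By Hoeffding's inequality, the average of $n$ truncated
squares deviates from its mean by more than $\lambda^3n^{-1/2}$ with
probability at most $2e^{-2\lambda^2}$. This proves (R1), and we now condition
on counts that satisfy it.

For (R2), the sum $\sum_ih_iF(\x_i)$ has mean $n\int F$ and variance at most
$\lambda n|B|\|F\|_\infty^2$. Its terms are bounded by $\lambda\|F\|_\infty$,
and $n|B|\ge\lambda^2$. Bernstein's inequality gives the first bound, and in
particular $n|B|/2\le n_B\le3n|B|/2$. Given such predictors, $\ip Fe_h$ is
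centered normal with variance at most $C\lambda\|F\|_\infty^2|B|/n$. A union
bound over the at most $n^2$ choices of $F$ proves (R2).

For (R3), let $\psi(\x)\in\mathbb R^N$ list an orthonormal basis of $\cV$.
Flipping a binary digit of a coordinate preserves Lebesgue measure and $\cV$.
These flips act transitively on the cubes of side $2^{-k}$, so $|\psi(\x)|^2$
is constant and equals $N$. We use the matrix Bernstein inequality
\citep[Theorem 1.4]{tropp2012}. It states that independent centered symmetric
$N\times N$ matrices with operator norms $\|Z_i\|\le R$ and
$\|\sum_i\E Z_i^2\|\le V$ satisfy
\[
\Pr\Big(\Big\|\sum_iZ_i\Big\|\ge t\Big)\le2N\exp\{-t^2/(2V+2Rt/3)\}.
\]
Apply it to the centered versions of $h_i\psi\psi^\top(\x_i)$ and of
$(\nu-h_i)h_i\sigma^2\psi\psi^\top(\x_i)$, with $R=C\lambda^2N$ and
$V=C\lambda^4nN$. Both averages lie within $C\lambda^3(N/n)^{1/2}$ of their
means. The first mean is the identity, and the second has norm at most
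$C\lambda^3n^{-1/2}$ by (R1). Since $N/n\le C\lambda^{p-1}\eta^2$, (R3)
follows.

For (R4), fix $T$ and predictors with all $n_B>0$. The $\bar e_B$ are
independent centered normal variables with variances at least
$(\inf\sigma)^2/n_B$, because $h_i^2\ge h_i$. Also
$\Pr(\chi^2_\ell\le\epsilon\ell)\le(3\epsilon)^{\ell/2}$. For a small constant
$\epsilon$, the union over $p^\ell$ trees has probability at most $e^{-\ell}$.
\end{proof}

On a regular sample, for every box of depth at most $k$, every dyadic tree and
every $v\in\cV$,
\begin{gather}
\tfrac12\le\frac{n_B}{n|B|}\le\tfrac32,\qquad
|\bar\mu_B-\mu_B|\le C\lambda\eta\,\delta(B),\qquad
|\bar y_B-\mu_B|\le C\lambda\eta,\label{eq:means}\\
|\hat f_T-\mu|\le C(\lambda\eta+\delta_T),\qquad
\tfrac12\|v\|\le\|v\|_h\le2\|v\| .\label{eq:pointwise}
\end{gather}
The next lemma says that CART nearly prefers the longest relevant side.

\begin{lemma}\label{lem:greedy}
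On a regular sample, let $B$ have depth less than $k$, and let $j\in S$ have
$K_j(B)<k_0$. If the gain of $j'$ at $B$ is at least that of $j$, then
$j'\in S$ and $K_{j'}(B)\le K_j(B)+C_1$, where $C_1=\lceil\log_2(2b/a)\rceil$.
\end{lemma}

\begin{proof}
For a cut along a coordinate $i\in S$, the means of $\mu$ on the two halves
differ by an amount in $[a,b]\cdot2^{-K_i-1}$. For $i\notin S$ they are equal.
By (\ref{eq:means}), the sample differences are within $C\lambda\eta$ of these
values, and $\lambda\eta\le\tau/\lambda=o(2^{-K_j})$. Moreover
$n_{B'}n_{B''}/n_B^2\in[3/16,1/4]$. The absolute sample difference for $j'$ is
therefore at least $\sqrt3/2$ times that for $j$. Hence the population
difference for $j'$ is at least $(a/2)2^{-K_j-1}$, which gives both claims.
\end{proof}

\subsection*{B.3 Proof of Theorem \ref{thm:convex}}

Write $\Delta_m=\Delta(T_m)$ for the $m$th tree. For $0\le t\le k$ let
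$\Gamma(t)=2^{-t/s}\rho^{k-t}$, and put
$t_M=\min\{k,\lfloor\log_2\log M\rfloor\}$. Then
$\Gamma(t+1)/\Gamma(t)\in[1/2,1]$, and
\begin{equation}\label{eq:Gamma}
\Gamma(0)^2=\ell^{-\beta},\qquad
\Gamma(t_M)^2\asymp(\log M)^{-(2/s-\beta)}\ell^{-\beta}+\ell^{-2/s}.
\end{equation}

\begin{lemma}\label{lem:diam}
With probability at least $1-2/M$, we have $\min_m\Delta_m\ge c\,\Gamma(t_M)$
and $M^{-1}\sum_m\Delta_m\ge c\,\Gamma(0)$.
\end{lemma}

\begin{proof}
Choose $r$ with $\rho_r=\rho$. Fix a tree and a level $t<k$, and condition on
the sample and on the candidate sets above that level. At a node of depth $t$,
let $J$ consist of $r$ least-split coordinates of $S$. Their counts sum to at
most $rt/s$. For a leaf $B$ below the node, let $A_B$ be the number of the
$k-t$ intervening candidate sets that meet $J$. Then
$\delta(B)\ge2^{-t/s}2^{-A_B/r}$. So the mean of $\delta$ over these leaves is
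at least $2^{-t/s}W$, where $W$ is the mean of $2^{-A_B/r}$. The variables $W$
at the $2^t$ nodes are conditionally independent and identically distributed.

Each $W$ is a multiplicative cascade. At height $i$ it satisfies
$W_i=\xi(W'_{i-1}+W''_{i-1})/2$ with independent components, where $W_0=1$,
$\xi\in\{2^{-1/r},1\}$ and $\E\xi=\rho$. Thus $\E W_i=\rho^i$. Since
$\xi\in[1/2,1]$, we have $\E\xi^2\le(3\rho-1)/2\le9\rho^2/8$. Therefore
\[
\rho^{-2i}\E W_i^2\le\tfrac9{16}\{\rho^{-2(i-1)}\E W_{i-1}^2+1\},
\]
and $\E W_i^2\le\frac97\rho^{2i}$ by induction. The Paley--Zygmund inequality
gives $\Pr(W_i\ge\rho^i/2)\ge7/36>1/6$. By Hoeffding's inequality, this event
occurs at a fraction at least $1/12$ of the nodes, except with probability
$\exp(-2^t/72)$. In that case $\Delta(T)\ge\Gamma(t)/24$.

Take $t=\lceil\log_2(144\log M)\rceil$. If $t<k$, a union bound over the trees
has failure probability at most $1/M$. If $t\ge k$, use
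$\Delta_m\ge\Gamma(k)$. Since $\min(t,k)\le t_M+10$, the first claim follows.
For the second, take $t=0$ and apply Hoeffding's inequality across the $M$
trees.
\end{proof}

\begin{lemma}[No Cancellation]\label{lem:cancel}
If $\ell\ge\lambda^{C_0}$, then with probability $1-O(\lambda^{-2})$,
\[
L_n(\w)^{1/2}\ge\lambda^{-C}\Big(\eta+\sum_mw_m\Delta_m\Big)
\qquad\text{for all }\w\in\cH .
\]
\end{lemma}

\begin{proof}
A full-sample forest uses one count vector, and a bootstrap forest uses
$M=e^\lambda$ of them. By Lemma~\ref{lem:regular} we may assume that all these
samples are regular, and that the sample with unit counts is regular. We also
assume the conclusion of Lemma~\ref{lem:diam}. Fix a tree $T$ of the forest,
with counts $h$, and put
\[
u=\hat f_T-\mu,\qquad\Delta=\Delta(T),\qquad H=\eta(\eta+\Delta).
\]
We claim that
\begin{equation}\label{eq:cert}
\nu\ip eu_n-\ip\phi u\ge c\lambda^{-2}H .
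\end{equation}
The left side is a linear functional of $u$ that is the same for all trees.

\emph{Step 1: the tree's own sample.} Let $P$ replace a vector by its
$h$-weighted leaf means. It is an orthogonal projection for $\ip\cdot\cdot_h$,
and $u=Pe-(I-P)\mu$ at the sample points. Expanding gives
\begin{equation}\label{eq:identity}
\ip{e-\phi}u_h=\|Pe\|_h^2+\ip\phi{(I-P)\mu}_h
-\ip e{(I-P)(\mu-\phi)}_h-\ip e\phi_h .
\end{equation}
The first term is at least $c\eta^2$ by (R4). By (R2) for the whole cube, the
last is at most $C\lambda^4\eta^2\ell^{-1/2}=o(\eta^2)$ in absolute value. We
bound the two middle terms leaf by leaf, using Lemma~\ref{lem:phi}.

If $\delta(B)\le\tau$, then $\mu-\phi$ is constant on $B$. The third term
receives nothing from $B$, and the second receives
$\|\one_B(I-P)\mu\|_h^2\ge0$.

If $\delta(B)>\tau$, then by (R2) and (\ref{eq:means}) the second term
receives
\[
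\ip{\phi\one_B}{\mu-\mu_B}_h+(\mu_B-\bar\mu_B)\ip{\phi\one_B}1_h
\ge(1-C\lambda^2\eta)\,\tau\delta(B)|B| .
\]
With $g=\mu-\phi$, the contribution to the third term has absolute value
\[
\big|\ip e{(g-g_B)\one_B}_h+(g_B-\bar g_B)\ip e{\one_B}_h\big|
\le C\lambda\eta\,\delta(B)|B|\le C\lambda^{-1}\tau\delta(B)|B| .
\]
Such a leaf therefore contributes at least $\tau\delta(B)|B|/2$. Summing over
the leaves,
\begin{equation}\label{eq:own}
\ip{e-\phi}u_h\ge c\eta^2+\tfrac12\tau(\Delta-\tau)_+\ge c\lambda^{-2}H .
\end{equation}
For the last step, consider $\Delta\le2\tau$ and $\Delta>2\tau$ separately.
This argument applies to every dyadic tree, however it depends on the
responses.

\emph{Step 2: the term containing $\phi$.} On a leaf $B$ we have
$u=(\bar y_B-\mu_B)-(\mu-\mu_B)$. By (R2) and (\ref{eq:means}),
\begin{equation}\label{eq:phiswap}
|\ip\phi u_h-\ip\phi u|
\le C\lambda\eta\|\phi\|_\infty(\lambda\eta+\Delta)
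\le C\lambda^5\eta H=o(\lambda^{-2}H).
\end{equation}
For a full-sample forest, (\ref{eq:own}) and (\ref{eq:phiswap}) prove
(\ref{eq:cert}).

\emph{Step 3: bootstrap counts.} It remains to show that
$R(u)=o(\lambda^{-2}H)$, where
\[
R(f)=2\ip ef_n-\ip ef_h=\frac1n\sum_i(2-h_i)\sigma(\x_i)z_if(\x_i).
\]
Each tail bound in this step fails with probability at most $e^{-3\lambda}$,
so we may impose it on all $M$ trees. Condition on the predictors, the counts
and the candidate sets.

Let $\mu^\circ\in\cV$ be the average of $\mu$ over the leaves of a fixed tree
that cycles through $S$. Then $\|\mu^\circ-\mu\|_\infty\le C2^{-k/s}$, and a
normal tail bound gives
$|R(\mu^\circ-\mu)|\le C\lambda^2\eta\ell^{-1/2}\Delta$. Put
$v=\hat f_T-\mu^\circ\in\cV$. By (\ref{eq:pointwise}) and
$2^{-k/s}\le\delta_T\le1$, we have $\|v\|\le C(\lambda\eta+\Delta^{1/2})$.

Write $\z=(z_i)=\z'+\z''$, where $\z'$ is the Euclidean projection of $\z$ on
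\[
\big\{(h_i\sigma(\x_i)f(\x_i))_{i\le n}:f\in\cV\big\}.
\]
The tree and its leaf values see $\z$ only through the box sums
$\sum_{\x_i\in B}h_ie_i$. Hence $v$ is a function of $\z'$, which is
independent of $\z''$. Given $\z'$, the contribution of $\z''$ to $R(v)$ is
centered normal with standard deviation at most $C\lambda\|v\|_nn^{-1/2}$. Its
absolute value is thus at most $C\lambda^2\eta\ell^{-1/2}\|v\|$.

Next, $z'_i=h_i\sigma(\x_i)v_0(\x_i)$ for some $v_0\in\cV$. A chi-squared tail
bound gives $|\z'|^2\le C(N+\lambda)$. On the other hand
$|\z'|^2\ge cn\|v_0\|_h^2\ge cn\|v_0\|^2$. So $\|v_0\|\le\lambda^C\eta$, and
by (R3) the contribution of $\z'$ is at most $\lambda^C\eta^2\|v\|$ in
absolute value. Altogether,
\[
|R(u)|\le\lambda^C\eta(\ell^{-1/2}+\eta)(\eta+\Delta^{1/2})
\le\lambda^C\{(\ell\Delta)^{-1/2}+\eta^{1/2}\}H,
\]
where we used $\Delta\le1$ and $(\eta\Delta)^{1/2}\le\eta+\Delta$.
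Lemma~\ref{lem:diam} gives $\ell\Delta\ge c(2\rho)^k/\lambda$, and
$2\rho\ge2-q/p>1$. Since $\lambda^{C_0}\le\ell\le n\lambda^{-C_0}$, the bound
is $o(\lambda^{-2}H)$ for large $C_0$. This proves (\ref{eq:cert}).

\emph{Step 4: averaging.} Let $G=\sum_\psi\ip e\psi_n\psi$, where $\psi$ runs
over a fixed orthonormal basis of $\cV+\mathbb R\mu$. The left side of
(\ref{eq:cert}) equals $\ip{\nu G-\phi}u$. We have $\E\|G\|^2\le C(N+1)/n$, so
$\|\nu G-\phi\|\le\lambda^C\eta$ with probability $1-O(\lambda^{-2})$.
Multiply (\ref{eq:cert}) by $w_m\ge0$ and sum over the trees. The
Cauchy--Schwarz inequality yields
\[
\lambda^C\eta\,\|\hat f_\w-\mu\|\ge\ip{\nu G-\phi}{\hat f_\w-\mu}
\ge c\lambda^{-2}\eta\Big(\eta+\sum_mw_m\Delta_m\Big).\qedhere
\]
\end{proof}

For the upper bounds we select trees that are lucky in their top $t$ levels.

\begin{lemma}\label{lem:upper}
Fix a regular sample and $0\le t\le k$. There is an event $E_t$ for the
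candidate sets, of probability $(q/p)^{2^t-1}$, such that
$\E\{\delta_T(\x)\mid E_t\}\le\tau+\lambda^C\Gamma(t)$ for every $\x$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:greedy} says nothing about sides of length at most $\tau$, so
we introduce virtual counts $\tilde K_j$, $j\in S$. They are zero at the root
and pass from a node to both children with the following update. Let $Q$ be
the candidate set and $j'$ the split coordinate. If $Q\cap S$ is empty,
nothing changes. If $j'\in S$ and $K_{j'}<k_0$, add one to $\tilde K_{j'}$. In
all other cases, add one to a smallest $\tilde K_j$ with $j\in Q\cap S$.

Clearly $\tilde K_j\ge\min(K_j,k_0)$. Suppose that $j$ is incremented by the
last rule while $K_j<k_0$. By Lemma~\ref{lem:greedy}, $j'\in S$ and
$k_0\le K_{j'}<k_0+C_1$. This happens at most $sC_1$ times on a path. Hence
$\tilde K_j\le K_j+sC_1$ as long as $K_j<k_0$. With $C_2=(s+1)C_1$, these
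bounds and Lemma~\ref{lem:greedy} give two facts.
\begin{enumerate}
\item[(a)] If $Q$ meets $S$, the incremented coordinate has, before the
update, virtual count at most $C_2+\min_{j\in Q\cap S}\tilde K_j$.
\item[(b)] At every node, $\delta(B)\le\tau+C2^{-\min_j\tilde K_j}$.
\end{enumerate}

Let $E_t$ be the event that, at each node of depth less than $t$, the
candidate set contains the first coordinate with the smallest virtual count.
That coordinate is determined before the set is drawn, so $E_t$ has the stated
probability. On $E_t$, by (a), the virtual counts at depth $t$ sum to $t$ and
differ by at most $C_2+1$. Thus
\begin{equation}\label{eq:balanced}
\min_j\tilde K_j\ge t/s-C_2-1\qquad\text{at depth }t .
\end{equation}

Now follow the path to $\x$. Let $\Sigma_r(i)$ be the sum of the $r$ smallest
virtual counts at depth $i$, with $\Sigma_0=0$. It is nondecreasing in $i$.
For $1\le r\le s$ define
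\[
U_r(i)=\frac{\E\{2^{-\Sigma_r(i)/r}\mid E_t\}}{2^{-t/s}\rho^{i-t}},\qquad
V_r=\max\Big\{1,\max_{t\le i\le k}U_r(i)\Big\},\qquad V_0=1 .
\]
By (\ref{eq:balanced}), $U_r(t)\le C$. The sum $\Sigma_s$ increases exactly
when $Q$ meets $S$, so $U_s(i+1)=(\rho_s/\rho)U_s(i)$ and $V_s\le C$.

For $r<s$, consider the gap between the $r$th and $(r+1)$th smallest counts,
which equals $\Sigma_{r-1}+\Sigma_{r+1}-2\Sigma_r$. If it exceeds $C_2$, then
by (a) the sum $\Sigma_r$ increases whenever $Q$ meets the $r$ lowest
coordinates. The conditional mean of $2^{-\Sigma_r/r}$ is then multiplied by
at most $\rho_r\le\rho$. Otherwise
$2^{-\Sigma_r/r}\le C2^{-\Sigma_{r-1}/(2r)}2^{-\Sigma_{r+1}/(2r)}$. H\"older's
inequality therefore gives
\[
U_r(i+1)\le U_r(i)+CV_{r-1}^{(r-1)/(2r)}V_{r+1}^{(r+1)/(2r)} .
\]
Sum over $i$, and put $v_r=r\log V_r$ and $\Lambda=s\log\{C(k+1)\}$. We obtain
$v_r\le(v_{r-1}+v_{r+1})/2+\Lambda$. So $v_r-\Lambda r(s-r)$ is a convex
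sequence, and it is at most $\max(v_0,v_s)\le C$. In particular
$V_1\le C(k+1)^{s^2}$, and (b) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
There are $O(\lambda)$ depths, so a failure probability $O(\lambda^{-2})$ at
each depth suffices.

For $\ell\ge\lambda^{C_0}$, both lower bounds follow from
Lemmas~\ref{lem:diam} and~\ref{lem:cancel} and (\ref{eq:Gamma}). For smaller
$\ell$, take $j\in S$. The function $\omega_{j,k+1}$ is orthogonal to $\cV$,
so
\[
L_n(\w)^{1/2}\ge\ip\mu{\omega_{j,k+1}}\ge a2^{-k-2}\ge c\lambda^{-C_0}.
\]
This is enough, because the right sides of (\ref{eq:equal}) and
(\ref{eq:best}) are at most $3$.

For the upper bounds, condition on regular samples. Take $t=0$ for
(\ref{eq:equal}) and $t=\min\{k,\lfloor\log_2(\log M/(4\log p))\rfloor\}$ for
(\ref{eq:best}). In the second case $\Gamma(t)\le C\Gamma(t_M)$. Let $I$ be
the set of trees for which $E_t$ holds, and let $\w$ be uniform on $I$. For
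$t=0$ this is $\w_0$. Since $\Pr(E_t)\ge M^{-1/4}$, Chebyshev's inequality
gives $|I|\ge M^{3/4}/2$ with probability $1-O(M^{-3/4})$. Given $I$, its
trees are independent. As in \citet{klusowski2021}, we average the leaf
diameters before squaring. By (\ref{eq:pointwise}) and Lemma~\ref{lem:upper},
\[
\E\{L_n(\w)\mid I\}
\le C\lambda^2\eta^2+C\{\tau+\lambda^C\Gamma(t)\}^2+C/|I| .
\]
The last term is $O(n^{-3/4})$, whereas
$\Gamma(t)^2+\eta^2\ge\ell^{-2}+\ell/n\ge n^{-2/3}$. Markov's inequality and
(\ref{eq:Gamma}) finish the proof.
\end{proof}

\subsection*{B.4 Proof of Theorem \ref{thm:signed}}

In this subsection we use Appendix B.2 with $\lambda=\log n$ for both kinds of
forest. Given the sample, the distribution of the split coordinate at a node
depends only on its box. Call a dyadic tree $T^*$ \emph{$\pi$-reachable} if,
along each of its root-to-leaf paths, the product of the probabilities of its
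splits is at least $\pi$.

\begin{lemma}\label{lem:escape}
Fix the sample, and let $\Phi(T)=\sum_{B\in T}\varphi(B)$ for any real
function $\varphi$ of boxes. If $T^*$ is $\pi$-reachable and
$\theta\ne\Phi(T^*)$, then the random tree satisfies
$\Pr\{\Phi(T)\ne\theta\}\ge\pi/3$.
\end{lemma}

\begin{proof}
For a node $B$ of $T^*$, let $\Phi_B$ be the sum over the leaves of a random
subtree grown from $B$, and let $\Phi_B^*$ be the corresponding sum for $T^*$.
Let $\pi(B)$ be the smallest product of split probabilities along a path of
$T^*$ from $B$ to a leaf. We prove upwards from the leaves that
$\Pr(\Phi_B\ne\theta)\ge\pi(B)/3$ for every $\theta\ne\Phi_B^*$. At a leaf
this is clear.

Let $B'$ and $B''$ be the children of $B$ in $T^*$, and put
$\epsilon=\min\{\pi(B'),\pi(B'')\}/3$. Conditioning on the split at $B$, it
suffices to show that $\Pr(\Phi_{B'}+\Phi_{B''}=\theta)\le1-\epsilon$. Suppose
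otherwise. The two summands are independent, so each takes some single value
with probability greater than $1-\epsilon$. By induction these values are
$\Phi_{B'}^*$ and $\Phi_{B''}^*$. We now have three events of probability
greater than $2/3$, and they must intersect. Hence $\theta=\Phi_B^*$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signed}]
\emph{Step 1: target trees.} We show that every regular sample has finitely
many $\pi$-reachable trees $T^*$ such that some affine combination of their
fits $\hat f_{T^*}$ is uniformly within $\zeta$ of $\mu$. Here
\[
\text{(i)}\quad\pi=(q/p)^k,\ \ \zeta=\lambda^Cn^{-1/(s+2)};\qquad
\text{(ii)}\quad\pi=c\pi_0^k,\ \ \zeta=\lambda^Cn^{-1/3}.
\]

For (i), take the tree that splits along the best of all $p$ coordinates at
each node. Each of its splits has probability $q/p$. Facts (a), (b) and
(\ref{eq:balanced}) in the proof of Lemma~\ref{lem:upper} do not depend on the
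size of the candidate sets. Applying them with $Q=\{1,\dots,p\}$ and $t=k$
gives $\delta_{T^*}\le\tau+C2^{-k/s}$. Now use (\ref{eq:pointwise}).

For (ii), we have $\tau\asymp\lambda n^{-1/3}$ and
$2^{-k}\asymp\lambda^2n^{-1/3}$, so $k\le k_0$. By Lemma~\ref{lem:greedy},
every coordinate in $S$ beats every coordinate outside $S$ in every box of
depth less than $k$. A given $j\in S$ is therefore chosen whenever
$Q\cap S=\{j\}$, which has probability $\pi_0$. The best coordinate outside
$S$ is chosen whenever $Q$ contains it and avoids $S$. Since $q\le p-s$, this
has probability at least $1/\binom pq$.

For a vector $\dd=(d_j)_{j\in S}$ of nonnegative integers, write
$|\dd|=\sum_jd_j$. If $k-s<|\dd|\le k$, let $T_\dd$ first halve each $j\in S$
exactly $d_j$ times, in a fixed order. On the remaining levels, of which there
are fewer than $s$, it uses the best coordinate outside $S$. This tree is
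$c\pi_0^k$-reachable. Let $\mathsf A_{j,d}$ average coordinate $j$ over dyadic
intervals of length $2^{-d}$, with $\mathsf A_{j,-1}=0$, and put
\[
\mathsf A_\dd=\prod_{j\in S}\mathsf A_{j,d_j},\qquad
\mathsf D_\dd=\prod_{j\in S}(\mathsf A_{j,d_j}-\mathsf A_{j,d_j-1}).
\]
By (\ref{eq:means}),
$\|\hat f_{T_\dd}-\mathsf A_\dd\mu\|_\infty\le C\lambda\eta$.

A factor of $\mathsf D_\dd$ with $d_j\ge1$ gives, up to sign, half an average
of increments of step $2^{-d_j}$ in coordinate $j$. Condition~\ref{c:mixed}
thus implies $\|\mathsf D_\dd\mu\|_\infty\le C2^{-|\dd|}$. Hence
$\mu=\sum_\dd\mathsf D_\dd\mu$ uniformly, and the terms with $|\dd|>k$ sum to
at most $Ck^{s-1}2^{-k}$. Expanding the products and using
$\sum_{r\le i}(-1)^r\binom sr=(-1)^i\binom{s-1}i$ gives the sparse-grid
formula
\[
\sum_{|\dd|\le k}\mathsf D_\dd
=\sum_{i=0}^{s-1}(-1)^i\binom{s-1}{i}\sum_{|\dd|=k-i}\mathsf A_\dd .
\]
Applying it to a constant function shows that the coefficients on the right
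sum to one. Their absolute values sum to at most $Ck^{s-1}$. The same
combination of the $\hat f_{T_\dd}$ is therefore within
$Ck^{s-1}(2^{-k}+\lambda\eta)\le\zeta$ of $\mu$.

\emph{Step 2: the affine hull of the forest.} By Lemma~\ref{lem:regular} and
Markov's inequality, the data have two properties with probability tending to
one. The sample with unit counts is regular, and the sample of a new tree is
regular with conditional probability at least $1/2$. Fix such data and extend
the forest to an infinite sequence of trees. Let $\mathcal F_m\subseteq\cV$ be
the affine hull of $\hat f_1,\dots,\hat f_m$. Call it good if it contains a
function uniformly within $\zeta$ of $\mu$.

Suppose that $\mathcal F_m$ is not good and that the sample of tree $m+1$ is
regular. By Step 1, some $\pi$-reachable tree for that sample has
$\hat f_{T^*}\notin\mathcal F_m$. Choose a linear functional $\Psi$ on $\cV$
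that equals a constant $\theta$ on $\mathcal F_m$ and has
$\Psi(\hat f_{T^*})\ne\theta$. Since
$\Psi(\hat f_T)=\sum_{B\in T}\bar y_B\Psi(\one_B)$, Lemma~\ref{lem:escape}
shows that $\hat f_{m+1}\notin\mathcal F_m$ with probability at least $\pi/3$.

So while the hull is not good, each new tree raises its dimension with
probability at least $\pi/6$. The dimension cannot exceed $N$, and a good hull
stays good. Therefore
\[
\Pr(\mathcal F_M\text{ is not good})
\le\frac1M\sum_{m=1}^M\Pr(\mathcal F_m\text{ is not good})
\le\frac{6N}{\pi M}=O(1/\log n).
\]

\emph{Step 3: least squares.} Let $f^*\in\mathcal F_M$ satisfy
$\|f^*-\mu\|_\infty\le\zeta$. By (\ref{eq:ls}), $\hat f_{\hat\w}-f^*$ is the
$\|\cdot\|_n$-projection of $(\mu-f^*)+e$ on the linear subspace
$\mathcal F_M-f^*$ of $\cV$. Let $\Pi$ be the $\|\cdot\|_n$-projection on the
whole of $\cV$. Then (\ref{eq:pointwise}) gives
\[
\|\hat f_{\hat\w}-\mu\|\le\zeta+2\|\hat f_{\hat\w}-f^*\|_n
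\le3\zeta+2\|\Pi e\|_n .
\]
The projection $\Pi$ depends only on the predictors, so
$\E\|\Pi e\|_n^2\le CN/n\le\lambda^C\ell/n$. Markov's inequality proves both
parts.
\end{proof}

\end{document}
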